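# EXACT CONDITIONS ON STEP SIZES AND REUSE WINDOWS FOR STOCHASTIC GRADIENT DESCENT WITH PAST REPLICATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulation replications are expensive, so it is attractive to let stochastic gradient descent reuse old ones through importance sampling. Liu and Zhou (2020) proved that this method converges almost surely when the reuse window is fixed, the step sizes are square summable, and the gradient estimator is bounded. In this paper, we determine exactly which deterministic step sizes $\alpha_n$ and windows $K_n$ give almost sure convergence, with no monotonicity assumed. For bounded estimators, our condition is necessary on every Lipschitz problem with a noisy interior solution. For estimators with only a moment of order $p>1$, a second condition is necessary and sufficient over the problem class. When $\rho_n=\max(K_n,1/\alpha_n)$ is nondecreasing, the conditions become $\rho_n/\log n\to\infty$ and $\liminf\rho_n/n^{1/p}>0$. For bounded estimators, we also show that enlarging the windows never destroys convergence, and that the enlargement may depend on the data if the windows tend to infinity.

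## 1 INTRODUCTION

Many design problems for stochastic systems take the form

$$\min_{\theta\in\Theta}H(\theta)=\mathbb E_{\xi\sim f(\cdot;\theta)}[h(\xi)],\tag{1}$$

where each evaluation of $h$ costs one simulation replication. Stochastic gradient descent (SGD) normally uses a replication once. With likelihood ratios, the replications of the last $K_n$ iterations can all contribute to the gradient estimate at iteration $n$. We call this method RSGD, and we call the case $K_n\equiv1$ vanilla SGD (VSGD).

The current solution depends on the reused replications, so the RSGD estimator is biased (Eckman and Feng 2018). Liu and Zhou (2020) showed that RSGD nevertheless has the same limit ordinary differential equation (ODE) as VSGD. Their theorem needs a fixed window, square-summable step sizes, and a bounded estimator. Their most accurate experiment meets none of these requirements: it reuses all replications, keeps the step size constant, and samples from a normal distribution.

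Several related results are available. Lin et al. (2025) extend the ODE analysis to natural policy gradient, again with a fixed window and square-summable steps. Zheng et al. (2026) give finite-time bounds under Markovian sampling, with a bias term that grows with the product of window and step size. Montenegro et al. (2026) allow long windows and bound the sample complexity of a randomly selected iterate, using modified importance weights. When all replications are reused, the uniform strong law of Feng et al. (2018) gives consistency of the estimator. These works do not characterize the schedules for which the iterates converge.

More is known without reuse. The pathwise noise condition of Kushner and Clark (1978) is necessary and sufficient under suitable assumptions (Wang et al. 1996). For bounded noise it holds when $\alpha_n\log n\to0$ (Benaïm 1999). Sharp relations between step sizes and noise moments appear in Li (1994), Jin et al. (2025), and Nguyen et al. (2026). In these step size results, each observation enters a single update.

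In this paper, we characterize convergence jointly in the step sizes and the windows. The relevant quantity is the total weight that a batch of replications receives during one unit of ODE time. A counting condition on these weights is sufficient (Theorem 1) and necessary (Theorems 2 and 3). It follows that the theorem of Liu and Zhou holds for every deterministic window sequence under a second-moment condition (Corollary 4). It also follows that a growing window can replace a decreasing step size, with an exact threshold (Corollary 5). Theorem 6 treats windows chosen from the data.

Our conditions have two classical predecessors: the logarithmic window of Erdős and Rényi (1970), and the counting function of Jamison et al. (1965) for weighted averages. Other borrowed techniques are credited where they are used.

## 2 PROBLEM AND ALGORITHM

Let $\Theta\subset\mathbb R^d$, and let $f(\cdot;\theta)$ be strictly positive probability densities with respect to a $\sigma$-finite measure $\mu$ on a space $\Xi$. Write $\mu(\varphi)=\int\varphi\,d\mu$ and $g_\theta(x)=h(x)\nabla_\theta f(x;\theta)$.

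A *schedule* is a deterministic sequence $(\alpha_n,K_n)_{n\ge0}$ with

$$\alpha_n>0,\qquad \sup_n\alpha_n<\infty,\qquad \sum_n\alpha_n=\infty,\qquad K_n\in\{1,\dots,n+1\}.$$

The window at iteration $n$ is $W_n=\{n-K_n+1,\dots,n\}$. Given $\theta_0\in\Theta$ and a batch size $B\ge1$, RSGD repeats two steps.

1. **Simulation:** Given the past, draw $\xi_n^1,\dots,\xi_n^B$ independently from $f(\cdot;\theta_n)$ and evaluate $h$ at each.
2. **Optimization:** Set

$$\theta_{n+1}=\mathrm{Proj}_\Theta\big(\theta_n-\alpha_n\hat\mu_n(g_{\theta_n})\big),\qquad
\hat\mu_n(\varphi)=\frac1{K_nB}\sum_{m\in W_n}\sum_{i=1}^B\frac{\varphi(\xi_m^i)}{f(\xi_m^i;\theta_m)}.\tag{2}$$

With $K_n=\min(K,n+1)$, this is the algorithm of Liu and Zhou (2020).

Let $\mathscr F_m$ be generated by $\theta_0$ and batches $0,\dots,m$, so that $\theta_m$ is $\mathscr F_{m-1}$-measurable. For a sequence $(X_m)$, write $\bar X_n=K_n^{-1}\sum_{m\in W_n}X_m$. An *interval* of indices is a finite set of consecutive nonnegative integers.

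## 3 CONVERGENCE ANALYSIS

We first state the condition on the schedule and prove that it is sufficient. We then prove necessity, derive explicit rules, and turn to data-dependent windows.

### 3.1 A Sufficient Condition for Convergence

The assumption on the problem has a parameter $p\in(1,\infty]$.

**Assumption 1.**

- Solution space: $\Theta$ is nonempty, compact and convex.
- Smoothness: $f(x;\cdot)$ is continuously differentiable for each $x$, and $\nabla H(\theta)=\mu(g_\theta)$ is $L$-Lipschitz on $\Theta$.
- Tails: with $\Phi(x)=\sup_{\theta\in\Theta}\|g_\theta(x)\|$, there is a nonnegative random variable $Z\in L^p$ such that
$$\mathbb P_{\xi\sim f(\cdot;\theta)}\big(\Phi(\xi)/f(\xi;\theta)>a\big)\le\mathbb P(Z>a)\quad\text{for all }a\ge0,\ \theta\in\Theta.$$

The conditions of Liu and Zhou give $p=\infty$ when $\nabla_\theta f$ is bounded, a property their proof also uses. We fix $G>0$ with $G\ge\mathbb EZ$, so that $\|\nabla H\|\le\mu(\Phi)\le G$.

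Let $t_n=\sum_{i<n}\alpha_i$ and $\tau=1+\sup_n\alpha_n$. Divide the iterations into *blocks* $I_j=\{n_j,\dots,n_{j+1}-1\}$, where $n_0=0$ and $n_{j+1}=\min\{n:t_n\ge t_{n_j}+1\}$. Define the weight of batch $m$ in block $j$, and two derived quantities, by

$$w_{j,m}=\sum_{n\in I_j}\frac{\alpha_n}{K_n}\mathbf 1\{m\in W_n\},\qquad w_j(S)=\sum_{m\in S}w_{j,m},\qquad w_m^*=\sup_jw_{j,m}.$$

Then $\sum_{n\in I_j}\alpha_n\bar X_n=\sum_mw_{j,m}X_m$. Since $m\in W_n$ forces $1\le n-m+1\le K_n$, we have

$$1\le\sum_mw_{j,m}\le\tau,\qquad w_{j,m}=0\ \ (m\ge n_{j+1}),\qquad w_{j,m}\le\frac{\tau}{n_j-m+1}\ \ (m\le n_j).\tag{3}$$

In particular, $w_{j,m}\to0$ as $j\to\infty$, and the supremum $w_m^*$ is positive and attained.

**Definition 1 (Admissible Schedule)** Let

$$A_\epsilon(N)=\#\{j:\ w_j(S)\ge\epsilon\text{ for some }S\text{ with }|S|\le N\},\qquad \nu(a)=\#\{m:\ aw_m^*\ge1\}.$$

The schedule is *$\infty$-admissible* if, for all $\epsilon,c>0$, we have $A_\epsilon(N)\le e^{cN}$ for all large $N$. For $1<p<\infty$, it is *$p$-admissible* if $\sup_{a>0}\nu(a)/a^p<\infty$.

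Thus $A_\epsilon(N)$ counts the blocks in which $N$ batches can move the solution appreciably. The function $\nu(a)$ counts the batches in which one outlier of size $a$ can do so.

Let $\mathcal N_\Theta(\theta)$ be the normal cone of $\Theta$, and let $\Theta^*=\{\theta\in\Theta:-\nabla H(\theta)\in\mathcal N_\Theta(\theta)\}$ be the stationary set. The limit ODE, written with the descent sign, is

$$\dot\theta\in-\nabla H(\theta)-\mathcal N_\Theta(\theta).\tag{4}$$

It has a unique solution from each point of $\Theta$ and defines a continuous semiflow (Brézis 1973, Chapter III). Because the step sizes need not vanish, we also compare RSGD with exact gradient descent started at $\theta_n$:

$$y_{n,n}=\theta_n,\qquad y_{n,k+1}=\mathrm{Proj}_\Theta\big(y_{n,k}-\alpha_k\nabla H(y_{n,k})\big).$$

**Theorem 1** Let Assumption 1 hold for some $p\in(1,\infty]$, and let the schedule be $p$-admissible. Then the following hold almost surely.

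(a) For every $T>0$, $\max\{\|\theta_k-y_{n,k}\|:k\ge n,\ t_k\le t_n+T\}\to0$ as $n\to\infty$.

(b) If $\alpha_n\to0$, the limit points of $\{\theta_n\}$ form a compact, invariant, internally chain transitive set of (4).

(c) If $\limsup\alpha_n<2/L$ and $H(\Theta^*)$ has empty interior, then $H(\theta_n)$ converges and $\mathrm{dist}(\theta_n,\Theta^*)\to0$.

Part (b) contains the conclusion of Liu and Zhou. The condition on $H(\Theta^*)$ in (c) holds, for example, whenever $H$ is convex.

*Proof.* We start with a law of large numbers for a fixed integrand. This is the only probabilistic step.

**Lemma 1.** Under the hypotheses of Theorem 1, every measurable $\varphi$ with $|\varphi|\le2\Phi$ satisfies

$$\max_{\text{intervals }J\subset I_j}\Big|\sum_{n\in J}\alpha_n\big(\hat\mu_n(\varphi)-\mu(\varphi)\big)\Big|\to0\quad\text{almost surely.}$$

The proof is in Appendix A.1. We next pass to the integrand $g_{\theta_n}$, which depends on the reused data. Put $u_n=\alpha_n(\hat\mu_n-\mu)(g_{\theta_n})$. Since $\|\hat\mu_n(g_{\theta_n})\|\le\hat\mu_n(\Phi)$, Lemma 1 gives, for all large $j$,

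$$\sum_{n\in I_j}\|\theta_{n+1}-\theta_n\|\le\tau G+1,\qquad\sum_{n\in I_j}\|u_n\|\le2\tau G+1.\tag{5}$$

Fix $\delta>0$ and a finite $\delta$-net of $\Theta$. Let $\omega_\delta(x)=\sup_{\|\theta-\vartheta\|\le2\delta}\|g_\theta(x)-g_\vartheta(x)\|$, so that $\omega_\delta\le2\Phi$.

Cut any interval $J\subset I_j$ into pieces, starting a new piece whenever the iterate is more than $\delta$ away from the first iterate of the current piece. By (5), there are at most $1+(\tau G+1)/\delta$ pieces. On each piece $J'$, all iterates are within $2\delta$ of one net point $\vartheta$. Hence

$$\Big\|\sum_{n\in J'}u_n\Big\|\le\Big\|\sum_{n\in J'}\alpha_n(\hat\mu_n-\mu)(g_\vartheta)\Big\|+\sum_{n\in J'}\alpha_n(\hat\mu_n+\mu)(\omega_\delta).$$

Sum over the pieces, and apply Lemma 1 to $\omega_\delta$ and to the coordinates of the finitely many $g_\vartheta$. This gives $\limsup_j\max_J\|\sum_{n\in J}u_n\|\le2\tau\mu(\omega_\delta)$. By dominated convergence, $\mu(\omega_\delta)\to0$ as $\delta\to0$. Therefore

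$$\max_{\text{intervals }J\subset I_j}\Big\|\sum_{n\in J}u_n\Big\|\to0\quad\text{almost surely.}\tag{6}$$

This is a condition of Kushner–Clark type. Two deterministic lemmas complete the argument.

**Lemma 2.** Suppose that $t_k-t_n\le T$, that $\sum_{i=n}^{k-1}\|u_i\|\le V$, and that $\|\sum_{i\in J}u_i\|\le\eta$ for every interval $J\subset[n,k)$. Then $\|\theta_k-y_{n,k}\|^2\le\eta(8GT+3V)e^{2LT}$.

**Lemma 3.** On every sample path, (a) implies (b) and (c).

They are proved in Appendices A.2 and A.3. An interval $[n,k)$ with $t_k-t_n\le T$ meets at most $T+2$ blocks. So (5), (6) and Lemma 2 give (a), and Lemma 3 gives the rest. □

### 3.2 Necessity of the Condition

For bounded estimators, admissibility is necessary on each individual problem.

**Theorem 2** Let Assumption 1 hold with $p=\infty$. Let $\theta^*$ be an interior stationary point with $\mu(\|g_{\theta^*}\|)>0$. Suppose that, for some constant $L'$,

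$$\|g_\theta(x)-g_{\theta^*}(x)\|\le L'\|\theta-\theta^*\|f(x;\theta')\quad\text{for all }x\in\Xi,\ \theta,\theta'\in\Theta.\tag{7}$$

If the schedule is not $\infty$-admissible, then $\mathbb P(\theta_n\to\theta^*)=0$.

Condition (7) follows from the assumptions of Liu and Zhou. The condition $\mu(\|g_{\theta^*}\|)>0$ says only that the gradient estimator at $\theta^*$ is noisy.

*Proof.* The projection of a point outside $\Theta$ lies on the boundary. So if $\theta_n$ converges to an interior point, the projection is eventually inactive, and for large $j$

$$\sum_{n\in I_j}\alpha_n\hat\mu_n(g_{\theta_n})=\theta_{n_j}-\theta_{n_{j+1}}\to0.\tag{8}$$

Choose a coordinate $\varphi$ of $g_{\theta^*}$ with $\mu(|\varphi|)>0$, and set $X_m=B^{-1}\sum_i\varphi(\xi_m^i)/f(\xi_m^i;\theta_m)$. Since $\mu(\varphi)=0$, the $X_m$ are bounded martingale differences. Jensen's inequality gives $\mathbb E[X_m^2|\mathscr F_{m-1}]\ge\mu(|\varphi|)^2/B$.

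By (7) and (8), $\theta_n\to\theta^*$ implies $\sum_mw_{j,m}X_m\to0$. The next lemma, proved in Appendix A.4, shows that this event is null.

**Lemma 4.** Let $X_m$ be martingale differences with $|X_m|\le b$ and $\mathbb E[X_m^2|\mathscr F_{m-1}]\ge v>0$. If the schedule is not $\infty$-admissible, then $\mathbb P(\sum_mw_{j,m}X_m\to0)=0$.

The theorem follows. □

**Remark 1.** Suppose in addition that $H$ is convex with unique minimizer $\theta^*$, and that $\limsup\alpha_n<2/L$. Theorems 1 and 2 then give a zero–one law: $\mathbb P(\theta_n\to\theta^*)$ is one if the schedule is $\infty$-admissible, and zero otherwise.

For finite $p$, admissibility is necessary over the class of problems.

**Theorem 3** Let $1<p<\infty$, and suppose that the schedule is not $p$-admissible. Then there is a problem satisfying Assumption 1 for this $p$, with $\Theta=[-1,1]$ and $H(\theta)=(1+\theta^2)/2$, for which $\mathbb P(\theta_n\to0)=0$.

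*Proof.* For $k\ge1$, choose $a_k>0$ with $\nu(a_k)\ge2^ka_k^p$. Since $w_m^*\le\tau$, we have $\tau a_k\ge1$. Let the law of $D$ put mass $2^{-k}(\tau a_k)^{-p}$ at $ka_k$ for each $k$, and the remaining mass at zero. Then $\mathbb ED^p<\infty$, while for every $C>0$,

$$\sum_m\mathbb P(w_m^*D\ge C)=\mathbb E\,\nu(D/C)\ge\sum_{k\ge C}2^{-k}(\tau a_k)^{-p}\nu(a_k)=\infty.\tag{9}$$

Let $\xi=(s,z)\in\{0,1,2\}\times\mathbb R$. Let $\mu$ be the product of counting measure and the law of $D$ multiplied by an independent fair sign. Define

$$f(1,z;\theta)=\frac{2+\theta}8,\quad f(2,z;\theta)=\frac{1+\theta^2}8,\quad f(0,z;\theta)=\frac{5-\theta-\theta^2}8,\quad h=z\mathbf 1\{s=1\}+4\cdot\mathbf 1\{s=2\}.\tag{10}$$

Then $H(\theta)=(1+\theta^2)/2$, and

$$\frac{g_\theta(s,z)}{f(s,z;\theta')}=\frac{z\mathbf 1\{s=1\}}{2+\theta'}+\frac{8\theta\,\mathbf 1\{s=2\}}{1+\theta'^2}.$$

So Assumption 1 holds with $Z=D+8$. Put

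$$X_m=\frac1B\sum_{i=1}^B\frac{z_m^i\mathbf 1\{s_m^i=1\}}{2+\theta_m},\qquad Y_j=\sum_mw_{j,m}X_m.$$

Since $|\hat\mu_n(g_{\theta_n})-\bar X_n|\le8|\theta_n|$, equation (8) shows that $\theta_n\to0$ implies $Y_j\to0$.

Choose $j(m)$ with $w_{j(m),m}=w_m^*$. By (3), $j(m)\to\infty$. Let $C=1+2\tau\mathbb ED$, and define the event

$$E_m=\Big\{\Big|\sum_{l\le m}w_{j(m),l}X_l\Big|\ge C\Big\}\in\mathscr F_m.$$

Given $\mathscr F_{m-1}$, the variable $X_m$ is symmetric. With conditional probability at least $8^{-B}$, the first replication is the only one with $s=1$, and then $|X_m|\ge|z_m^1|/(3B)$. Hence

$$\mathbb P(E_m|\mathscr F_{m-1})\ge\tfrac12\,8^{-B}\,\mathbb P(w_m^*D\ge3BC).$$

By (9) and the conditional Borel–Cantelli lemma, almost surely infinitely many $E_m$ occur.

The remainder $\sum_{l>m}w_{j(m),l}X_l$ has absolute mean at most $\tau\mathbb ED$ given $\mathscr F_m$. By Markov's inequality, $\mathbb P(|Y_{j(m)}|\ge1\,|\,\mathscr F_m)\ge1/2$ on $E_m$.

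Fix $j_0$, and let $\Gamma=\{\sup_{j\ge j_0}|Y_j|\ge1\}$. Almost surely, $\mathbb P(\Gamma|\mathscr F_m)\ge1/2$ infinitely often. Lévy's zero–one law gives $\mathbb P(\Gamma|\mathscr F_m)\to\mathbf 1_\Gamma$, so $\mathbb P(\Gamma)=1$. As $j_0$ is arbitrary, $\mathbb P(Y_j\to0)=0$. □

### 3.3 Choice of Step Sizes and Windows

To check admissibility, we use the covering argument behind the Hardy–Littlewood maximal inequality. Any finite family of intervals has a subfamily with the same union that splits into two families of pairwise disjoint intervals. To obtain it, take a minimal subfamily, order it by left endpoints, and alternate.

For a finite set $S$ and $\delta>0$, let $S^\delta$ be the union of all intervals $J$ with $|S\cap J|>\delta|J|$. The covering argument gives

$$|S^\delta|\le2|S|/\delta.\tag{11}$$

**Corollary 4**

(i) If $(\alpha_n,k_n)$ is $\infty$-admissible, so is every schedule $(\alpha_n,K_n)$ with $K_n\ge k_n$.

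(ii) Let $1<p<\infty$. If $(\alpha_n,1)$ is $p$-admissible, that is, if $\#\{n:a\alpha_n\ge1\}\le Ca^p$ for all $a>0$, then every schedule $(\alpha_n,K_n)$ is $p$-admissible.

In particular, if $\sum\alpha_n^2<\infty$ and Assumption 1 holds with $p=2$, then Theorem 1 applies to every deterministic window sequence.

*Proof.* (i) Mark the quantities of $(\alpha_n,k_n)$ with a prime. If $|S\cap W_n|>\delta K_n$, then $W_n'\subset W_n\subset S^\delta$. Therefore

$$w_j(S)=\sum_{n\in I_j}\alpha_n\frac{|S\cap W_n|}{K_n}\le\delta\tau+w_j'(S^\delta).$$

Taking $\delta=\epsilon/(2\tau)$ gives $A_\epsilon(N)\le A'_{\epsilon/2}(\lceil4\tau N/\epsilon\rceil)$, which proves (i).

(ii) The $i$-th largest step size is at most $(C/i)^{1/p}$. So $\sum_{n\in E}\alpha_n\le C_1|E|^{1-1/p}$ for every finite set $E$. For finite $S$, (11) gives

$$\sum_{m\in S}w_m^*\le\sum_n\alpha_n\frac{|S\cap W_n|}{K_n}\le\int_0^1\sum_{n\in S^\delta}\alpha_n\,d\delta\le2pC_1|S|^{1-1/p}.\tag{12}$$

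If $w_m^*\ge1/a$ on $S$, then $|S|\le(2pC_1a)^p$, which proves (ii). The last assertion follows from $\#\{n:a\alpha_n\ge1\}\le a^2\sum\alpha_n^2$. □

**Corollary 5** Let $\rho_n=\max(K_n,1/\alpha_n)$.

(i) The schedule is $\infty$-admissible if $\rho_n/\log n\to\infty$.

(ii) For $1<p<\infty$, it is $p$-admissible if $\liminf\rho_n/n^{1/p}>0$.

If $\rho_n$ is nondecreasing, both conditions are also necessary.

*Proof.* For (i), let $r_j=\inf_{n\ge j}\rho_n$, so that $r_j/\log j\to\infty$. Each $n\in I_j$ has $K_n\ge r_j$ or $\alpha_n\le1/r_j$. Treating the two types separately and using (11) for the second, we get

$$w_j(S)\le\frac{\tau|S|}{r_j}+\delta\tau+\frac{2|S|}{\delta r_j}.$$

With $\delta=\epsilon/(2\tau)$, this gives $A_\epsilon(N)\le\#\{j:r_j\le C_\epsilon N\}\le e^{o(N)}$.

For (ii), there is $c>0$ with $\rho_n\ge c(n+1)^{1/p}$ for all $n$. The iterations with $K_n=\rho_n$ contribute at most $\tau c^{-1}(m+1)^{-1/p}$ to any $w_{j,m}$. The other iterations have $\alpha_n\le c^{-1}(n+1)^{-1/p}$, so (12) applies to their contribution. Each of the two contributions reaches $1/(2a)$ for only $O(a^p)$ batches $m$. This proves (ii).

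Now let $\rho_n$ be nondecreasing, and let $R\ge\rho_n$ be an integer. Up to iteration $n$, all windows are at most $R$ and all steps are at least $1/R$. Thus any block that starts by iteration $n-R+1$ has at most $R$ iterations.

Consider an interval $[l,l+3R)\subset[0,n]$. Some block starts in $[l+R,l+2R)$, and all of that block's weight lies in $[l,l+3R)$. There are $M=\lfloor(n+1)/(3R)\rfloor$ disjoint intervals of this kind, so

$$A_1(3R)\ge M,\qquad\sum_{m\le n}w_m^*\ge M.$$

If $\rho_n\le C\log n$ infinitely often, take $R=\lceil C\log n\rceil$. The first bound gives $A_1(N)\ge e^{N/(6C)}$ for infinitely many $N$, so the schedule is not $\infty$-admissible.

If the schedule is $p$-admissible, then $\sum_{m\le n}w_m^*=O(n^{1-1/p})$. The second bound with $R=\lceil\rho_n\rceil$ then gives $\liminf\rho_n/n^{1/p}>0$. □

**Remark 2.** For $\alpha_n=\alpha_0(n+1)^{-\beta}$ and $K_n=\lceil(n+1)^\kappa\rceil$ with $\beta,\kappa\in[0,1]$, the exact condition for finite $p$ is $\max(\beta,\kappa)\ge1/p$. The window and the inverse step size enter through their maximum, and their effects do not multiply.

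### 3.4 Data-Dependent Windows

A user may wish to choose the window after seeing the outputs. For bounded estimators this is safe if the chosen windows grow, however slowly.

**Theorem 6** Let Assumption 1 hold with $p=\infty$, and let $(\alpha_n,k_n)$ be an $\infty$-admissible schedule. Run RSGD with any $\mathscr F_n$-measurable windows such that $k_n\le K_n\le n+1$ and $K_n\to\infty$ almost surely. Then the conclusions of Theorem 1 hold.

*Proof.* Apart from Lemma 1, the proof of Theorem 1 is pathwise. We replace Lemma 1 by the following result, proved in Appendix A.5.

**Lemma 5.** Under the hypotheses of Theorem 6, every uniformly bounded martingale difference sequence satisfies $\sum_{n\in I_j}\alpha_n|\bar X_n|\to0$ almost surely.

Applied to $X_m=B^{-1}\sum_i\varphi(\xi_m^i)/f(\xi_m^i;\theta_m)-\mu(\varphi)$, it gives the conclusion of Lemma 1. □

For square-summable steps one can take $k_n\equiv1$, so the only requirement is $K_n\to\infty$. Example 3 shows that this requirement cannot be dropped.

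## 4 EXAMPLES

The statements in this section are consequences of the results above and do not rely on numerical experiments.

• **Example 1:** Eckman and Feng (2018) and Liu and Zhou (2020) consider $h(\xi)=\xi^2$ with $\xi$ normal with mean $\theta$ and variance one. Restrict the solution to $\Theta=[-r,r]$. With $U$ standard normal, Assumption 1 holds for every finite $p$, with $L=2$ and $Z=(|U|+2r)^3\exp(2r|U|+3r^2)$. Hence $\theta_n\to0$ almost surely for any constant step size below one and any deterministic windows with $K_n\ge cn^\kappa$, where $c,\kappa>0$. This covers the projected version of the experiment of Liu and Zhou with step size $0.1$ and full reuse.

• **Example 2:** Take problem (10) with $D\equiv1$. It satisfies the hypotheses of Theorem 2, with $L=1$. Use a constant step size below two and nondecreasing windows. Then $\theta_n\to0$ with probability one if $K_n/\log n\to\infty$, and with probability zero otherwise. Windows of order $\log n\log\log n$ succeed, while windows of size $C\log n$ fail for every $C$.

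• **Example 3:** In the same problem, take $B=1$ and $\alpha_n=1/(n+1)$. With $X_m$ as in the proof of Theorem 3, choose $K_n=2$ if $X_{n-1}>0$, and $K_n=1$ otherwise. Then

$$\bar X_n=\frac{X_n}{K_n}+\frac12\Big(X_{n-1}^+-\frac1{16}\Big)+\frac1{32}.$$

Both $X_n/K_n$ and $X_n^+-1/16$ are bounded martingale differences. Since $\sum\alpha_n^2<\infty$, the weighted series of the first two terms converge almost surely. Thus $\liminf_j\sum_{n\in I_j}\alpha_n\bar X_n\ge1/32$, and (8) gives $\mathbb P(\theta_n\to0)=0$. Every deterministic choice of windows converges here, but this data-dependent choice does not reach the minimizer.

## 5 CONCLUSION

We have characterized the deterministic schedules for which SGD with reused replications converges almost surely. For monotone schedules, the larger of the window and the inverse step size must outgrow $\log n$ when the estimator is bounded. It must be at least of order $n^{1/p}$ when only a moment of order $p$ is available. Reuse with deterministic windows preserves admissibility of the step sizes, whereas bounded windows chosen from the data can prevent convergence to the minimizer. The case $p=1$, data-dependent windows with unbounded estimators, and Markovian sampling are not treated here.

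## A APPENDICES

### A.1 Proof of Lemma 1

*Step 1: bounded differences.* Let the schedule be $\infty$-admissible, and let $X_m$ be martingale differences with $|X_m|\le1$. We show that

$$\max_{\text{intervals }J\subset I_j}\Big|\sum_{n\in J}\alpha_n\bar X_n\Big|\to0\quad\text{almost surely.}\tag{13}$$

We separate the largest weights from the rest, as Montgomery-Smith (1990) does for Rademacher sums. Fix $\epsilon\in(0,1)$. Let $N_j$ be the least size of a set $S$ with $w_j(S)\ge\epsilon$, and let $S_j$ consist of the $N_j-1$ heaviest batches. Then, for every $c>0$,

$$w_j(S_j)<\epsilon,\qquad w_{j,m}\le\frac\tau{N_j}\ \ (m\notin S_j),\qquad\sum_je^{-cN_j}\le\sum_NA_\epsilon(N)e^{-cN}<\infty.\tag{14}$$

For $n_j\le k\le n_{j+1}$, the sum $\Sigma_{j,k}=\sum_{n=n_j}^{k-1}\alpha_n\bar X_n$ equals $\sum_mv_mX_m$ with deterministic $0\le v_m\le w_{j,m}$. The batches in $S_j$ contribute at most $\epsilon$, and $\sum_{m\notin S_j}v_m^2\le\tau^2/N_j$. The Azuma–Hoeffding inequality gives

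$$\mathbb P(|\Sigma_{j,k}|>2\epsilon)\le2\exp\big(-\epsilon^2N_j/(2\tau^2)\big).$$

For each integer $i\ge0$, mark the first $k\in[n_j,n_{j+1}]$ with $t_k-t_{n_j}\ge i\epsilon$, if there is one. Each block has at most $1+\tau/\epsilon$ marked indices. By (14) and the Borel–Cantelli lemma, eventually $|\Sigma_{j,k}|\le2\epsilon$ at all of them.

Every $k$ has a marked $k'\le k$ with $t_k-t_{k'}<\epsilon$. So eventually $|\Sigma_{j,k}|\le3\epsilon$ for all $k$, and the maximum in (13) is at most $6\epsilon$. This proves (13).

*Step 2: from finite $p$ to $\infty$.* Let the schedule be $p$-admissible with $p<\infty$, and put $\bar w_j=\max_mw_{j,m}$. By (3), a given batch has weight at least $1/a$ in at most $1+\tau a$ blocks. Hence

$$\#\{j:\bar w_j\ge1/a\}\le(1+\tau a)\nu(a)=O(a^{p+1})\quad\text{as }a\to\infty.$$

It follows that $\sum_j\bar w_j^{p+2}<\infty$. Also $A_\epsilon(N)\le\#\{j:\bar w_j\ge\epsilon/N\}=O(N^{p+1})$, so the schedule is $\infty$-admissible.

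*Step 3: large values.* Keep $p<\infty$. Let $R_m\ge0$ be adapted, with $\mathbb P(R_m>a|\mathscr F_{m-1})\le\mathbb P(Z'>a)$ for all $a\ge0$ and some nonnegative $Z'\in L^p$. We show that

$$\limsup_j\sum_mw_{j,m}R_m\le\tau\,\mathbb EZ'\quad\text{almost surely.}\tag{15}$$

Fix $\epsilon>0$. We have $\sum_m\mathbb P(w_m^*R_m>\epsilon)\le\mathbb E\,\nu(Z'/\epsilon)<\infty$, so only finitely many $R_m$ exceed $\epsilon/w_m^*$. Their contribution vanishes by (3). It therefore suffices to consider $V_{j,m}=w_{j,m}\min(R_m,\epsilon/w_m^*)\in[0,\epsilon]$.

Let $q=\min(p,2)$. Since $(e^x-1-x)/x^2$ is increasing, $e^{\lambda V}\le1+\lambda V+(V/\epsilon)^qe^{\lambda\epsilon}$ for $V\in[0,\epsilon]$ and $\lambda>0$. Successive conditioning gives

$$\mathbb E\exp\Big(\lambda\sum_mV_{j,m}\Big)\le\exp\Big(\lambda\tau\mathbb EZ'+\tau\epsilon^{-q}e^{\lambda\epsilon}\bar w_j^{q-1}\mathbb EZ'^q\Big).$$

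For large $j$ we have $\bar w_j<1$, so we can choose $\lambda>0$ with $e^{\lambda\epsilon}=\bar w_j^{1-q}$. With $s=(p+2)/(q-1)$, Markov's inequality yields

$$\mathbb P\Big(\sum_mV_{j,m}>\tau\mathbb EZ'+s\epsilon\Big)\le C_\epsilon\bar w_j^{p+2}.$$

This is summable by Step 2. Applying the Borel–Cantelli lemma and letting $\epsilon\to0$ proves (15).

*Step 4: conclusion.* Fix $i\le B$, and let $Q_m=\varphi(\xi_m^i)/f(\xi_m^i;\theta_m)$. Then $\mathbb E[Q_m|\mathscr F_{m-1}]=\mu(\varphi)$. It suffices to prove (13) for $X_m=Q_m-\mu(\varphi)$ and then average over $i$. For $p=\infty$, Step 1 applies after rescaling.

For $p<\infty$, fix $M>0$. By Steps 1 and 2, (13) holds for the conditionally centered version of $Q_m\mathbf 1\{|Q_m|\le M\}$. The rest of $X_m$ is at most $R_m+\mathbb EZ'$ in absolute value, where $R_m=|Q_m|\mathbf 1\{|Q_m|>M\}$ and $Z'=2Z\mathbf 1\{2Z>M\}$. By (15), it adds at most $2\tau\mathbb EZ'$ to the limit superior. This tends to zero as $M\to\infty$. □

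### A.2 Proof of Lemma 2

Let $\Delta_i=\theta_i-y_{n,i}$ and $e_i=\nabla H(\theta_i)-\nabla H(y_{n,i})$. We have $\|e_i\|\le\min(L\|\Delta_i\|,2G)$ and $\|u_i\|\le\eta$. Since the projection is nonexpansive,

$$\|\Delta_{i+1}\|^2\le\|\Delta_i-\alpha_ie_i-u_i\|^2\le(1+\alpha_iL)^2\|\Delta_i\|^2-2\langle u_i,\Delta_i\rangle+4G\eta\alpha_i+\eta\|u_i\|.$$

Also $\Delta_n=0$ and $\|\Delta_{r+1}-\Delta_r\|\le2G\alpha_r+\|u_r\|$. For $l\le k$, summation by parts gives

$$\Big|\sum_{i=n}^{l-1}\langle u_i,\Delta_i\rangle\Big|=\Big|\sum_{r=n}^{l-2}\Big\langle\sum_{i=r+1}^{l-1}u_i,\ \Delta_{r+1}-\Delta_r\Big\rangle\Big|\le\eta(2GT+V).$$

Consequently,

$$\|\Delta_l\|^2\le\eta(8GT+3V)+\sum_{i=n}^{l-1}\big((1+\alpha_iL)^2-1\big)\|\Delta_i\|^2.$$

The discrete Gronwall inequality finishes the proof. □

### A.3 Proof of Lemma 3

Both parts adapt standard arguments of the ODE method.

*Part (b).* Let $x(t)$ interpolate $y_{n,k}$ linearly at the times $t_k$, and let $\vartheta(t)$ solve (4) with $\vartheta(t_n)=\theta_n$. On $(t_k,t_{k+1})$ we have $\dot x=-\nabla H(y_{n,k})-z_k$, where $z_k\in\mathcal N_\Theta(y_{n,k+1})$ and $\|z_k\|\le G$. The point $x(t)$ lies in $\Theta$, within $G\alpha_k$ of both $y_{n,k}$ and $y_{n,k+1}$. The defining inequality of the normal cone gives, for almost every such $t$,

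$$\frac12\frac d{dt}\|x-\vartheta\|^2\le L\|x-\vartheta\|^2+\big(LG\,\mathrm{diam}\,\Theta+G^2\big)\alpha_k.$$

By Gronwall's inequality, $\sup_{t_n\le t\le t_n+T}\|x-\vartheta\|\to0$ as $n\to\infty$.

Together with (a), this shows that the linear interpolation of $\{\theta_n\}$ is an asymptotic pseudotrajectory of (4). That is, over each fixed horizon, its distance from the solution started at its current position tends to zero. The limit set of a precompact asymptotic pseudotrajectory is internally chain transitive (Benaïm 1999, Theorem 5.7). Since (a) gives $\|\theta_{n+1}-\theta_n\|\to0$, this limit set is also that of the sequence.

*Part (c).* Choose $a<2/L$ with $\alpha_n\le a$ for large $n$. Let $r(y)=\|\mathrm{Proj}_\Theta(y-a\nabla H(y))-y\|/a$. This continuous function vanishes exactly on $\Theta^*$.

For $y^+=\mathrm{Proj}_\Theta(y-\alpha\nabla H(y))$, the ratio $\|y^+-y\|/\alpha$ is nonincreasing in $\alpha$ (Calamai and Moré 1987, Lemma 2.2). So for $\alpha\le a$, the descent inequality gives

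$$H(y^+)\le H(y)-(1/\alpha-L/2)\|y^+-y\|^2\le H(y)-(1-aL/2)\,\alpha\,r(y)^2.$$

Suppose that $\mathrm{dist}(\theta_{n_j},\Theta^*)\ge\delta$. The points $y_{n_j,k}$ with $k\in I_j$ and $t_k-t_{n_j}<\delta/(2G)$ are at distance at least $\delta/2$ from $\Theta^*$. Their step sizes sum to at least $\min(1,\delta/(2G))$. Write $H_j=H(\theta_{n_j})$. By (a), for each $\delta>0$ there is $\psi(\delta)>0$ with

$$H_{j+1}\le H_j-\psi(\delta)\mathbf 1\{\mathrm{dist}(\theta_{n_j},\Theta^*)\ge\delta\}+o(1).\tag{16}$$

Suppose that $\liminf H_j<\limsup H_j$. The set $H(\Theta^*)$ is compact with empty interior, so it misses some $[c_1,c_2]$ with $\liminf H_j<c_1<c_2<\limsup H_j$. Points with $H\in[c_1,c_2]$ are bounded away from $\Theta^*$.

By (16), for large $j$, $H_j\in[c_1,c_2]$ implies $H_{j+1}<H_j$, and $H_j<c_1$ implies $H_{j+1}<c_2$. Thus $H_j\le c_2$ eventually, which is a contradiction. So $H_j$ converges, and (16) then gives $\mathrm{dist}(\theta_{n_j},\Theta^*)\to0$.

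Finally, exact gradient descent fixes each point of $\Theta^*$ and is $e^{L\tau}$-Lipschitz over one block. By (a), all iterates in $I_j$ are within $o(1)$ of a stationary point nearest to $\theta_{n_j}$. Both claims in (c) follow. □

### A.4 Proof of Lemma 4

There are $\epsilon,c>0$ such that $A_\epsilon(N)\ge e^{cN}$ for infinitely many $N$. Choose $\delta\in(0,1/b]$ with $\delta^2b^2\le c/2$, and put $\eta=\delta v\epsilon/4$. Write $Y_j=\sum_mw_{j,m}X_m$ and $\mathscr G_j=\mathscr F_{n_j-1}$. Then $Y_j$ is $\mathscr G_{j+1}$-measurable and $|Y_j|\le\tau b$.

Fix such an $N$, and let $\ell=\lceil2\tau N/\epsilon\rceil$. Consider a block $j\ge\ell$ counted by $A_\epsilon(N)$. Discarding batches of weight below $\epsilon/(2N)$ leaves a set $S$ with $|S|\le N$ and $w_j(S)\ge\epsilon/2$. By (3), every $m\in S$ satisfies $m>n_j-\ell\ge n_{j-\ell}$.

We use a change of measure of Cramér type. Tilting in both directions cancels the contribution of older batches. Let

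$$\Lambda_\pm=\prod_{m\in S}(1\pm\delta X_m)\ge0,$$

and let $\mathbb E'$ and $\mathbb P'$ denote conditioning on $\mathscr G_{j-\ell}$. Successive conditioning gives $\mathbb E'\Lambda_\pm=1$ and $\mathbb E'\Lambda_\pm^2\le(1+\delta^2b^2)^N\le e^{cN/2}$. It also gives the following.

- If $m<n_{j-\ell}$, then $\mathbb E'[\Lambda_\pm X_m]=X_m$.
- If $m\ge n_{j-\ell}$ and $m\notin S$, then $\mathbb E'[\Lambda_\pm X_m]=0$.
- If $m\in S$, then $\pm\mathbb E'[\Lambda_\pm X_m]=\delta\,\mathbb E'\big[X_m^2\prod_{l\in S,\,l<m}(1\pm\delta X_l)\big]\ge\delta v$.

Combining these with the Cauchy–Schwarz inequality, we obtain

$$4\eta\le\mathbb E'[(\Lambda_+-\Lambda_-)Y_j]\le\mathbb E'[(\Lambda_++\Lambda_-)|Y_j|]\le2\eta+2\tau b\,e^{cN/4}\,\mathbb P'(|Y_j|>\eta)^{1/2}.$$

Thus $\mathbb P'(|Y_j|>\eta)\ge q_N$, where $q_N=(\eta/(\tau b))^2e^{-cN/2}$.

Fix $j_0$. Among the counted blocks with $j\ge\max(j_0,\ell)$, we can select at least $r_N=(e^{cN}-j_0-\ell)/(\ell+1)$ whose indices differ by more than $\ell$. For each selected $j$, all earlier selected sums are $\mathscr G_{j-\ell}$-measurable. Hence

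$$\mathbb P\Big(\sup_{j\ge j_0}|Y_j|\le\eta\Big)\le\exp(-q_Nr_N).$$

Along the chosen values of $N$ we have $q_Nr_N\to\infty$, while $\eta$ does not depend on $N$. So this probability is zero for every $j_0$. □

### A.5 Proof of Lemma 5

Assume that $|X_m|\le1$. Let $w_{j,m}$, $N_j$ and $S_j$ be those of the deterministic schedule $(\alpha_n,k_n)$, for a fixed $\epsilon\in(0,1)$, so that (14) holds.

Fix $\delta>0$ and an integer $r\ge1$. Call an interval $J$ *bad* if $|J|\ge r$ and $|\sum_{m\in J}X_m|>\delta|J|$. Let $\mathcal U$ be the union of all bad intervals. If $K_n\ge r$ and $|\bar X_n|>\delta$, then $\mathcal U$ contains $W_n$, and so it contains the window of length $k_n$. Since $K_n\to\infty$, for all large $j$,

$$\sum_{n\in I_j}\alpha_n|\bar X_n|\le\delta\tau+w_j(\mathcal U).\tag{17}$$

We claim that every finite set $E$ contained in one residue class modulo $r$ satisfies

$$\mathbb P(E\subset\mathcal U)\le\gamma^{|E|},\qquad\gamma=e^{-\delta^2r/16}\Big(1+\sum_{K\ge1}2Ke^{-\delta^2K/4}\Big).\tag{18}$$

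Suppose that $E\subset\mathcal U$. By the covering argument of Section 3.3, some family of disjoint bad intervals, each meeting $E$, covers at least half of $E$. An interval of length $K\ge r$ contains at most $2K/r$ points of $E$. So the family has total length $\ell\ge r|E|/4$.

For a fixed family with such a total length, and fixed signs of its sums, the Azuma–Hoeffding inequality bounds the probability that all its intervals are bad by

$$e^{-\delta^2\ell/2}\le e^{-\delta^2r|E|/16}\,e^{-\delta^2\ell/4}.$$

Assign each interval to its first point of $E$. Each point receives either no interval or one of at most $2K$ signed intervals of each length $K$. Summing over these assignments proves (18).

We convert (18) into a tail bound by expanding a product, in the manner of Panconesi and Srinivasan (1997). Let $Q$ be a residue class with $S_j$ removed, and let $\lambda=N_j/\tau$. By (14), $\lambda w_{j,m}\le1$ on $Q$. Since $e^x\le1+2x$ on $[0,1]$,

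$$\mathbb Ee^{\lambda w_j(\mathcal U\cap Q)}\le\mathbb E\prod_{m\in Q}\big(1+2\lambda w_{j,m}\mathbf 1\{m\in\mathcal U\}\big)\le\prod_{m\in Q}(1+2\gamma\lambda w_{j,m})\le e^{2\gamma N_j}.$$

Thus $\mathbb P(w_j(\mathcal U\cap Q)>3\gamma\tau)\le e^{-\gamma N_j}$, which is summable by (14). Adding the $r$ residue classes and $S_j$, we obtain from (17) that almost surely

$$\limsup_j\sum_{n\in I_j}\alpha_n|\bar X_n|\le\delta\tau+\epsilon+3r\gamma\tau.$$

Let $r\to\infty$, so that $r\gamma\to0$, and then let $\delta,\epsilon\to0$. □

## REFERENCES

Benaïm, M. 1999. "Dynamics of Stochastic Approximation Algorithms". In *Séminaire de Probabilités XXXIII*, 1–68. Berlin: Springer.

Brézis, H. 1973. *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*. Amsterdam: North-Holland.

Calamai, P. H., and J. J. Moré. 1987. "Projected Gradient Methods for Linearly Constrained Problems". *Mathematical Programming* 39:93–116.

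Eckman, D. J., and M. B. Feng. 2018. "Green Simulation Optimization Using Likelihood Ratio Estimators". In *Proceedings of the 2018 Winter Simulation Conference*, 2049–2060.

Erdős, P., and A. Rényi. 1970. "On a New Law of Large Numbers". *Journal d'Analyse Mathématique* 23:103–111.

Feng, M. B., A. Maggiar, J. Staum, and A. Wächter. 2018. "Uniform Convergence of Sample Average Approximation with Adaptive Multiple Importance Sampling". In *Proceedings of the 2018 Winter Simulation Conference*.

Jamison, B., S. Orey, and W. Pruitt. 1965. "Convergence of Weighted Averages of Independent Random Variables". *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 4:40–44.

Jin, R., D. Cheng, H. Qiao, X. Shi, S. Liu, and B. Zhang. 2025. "Stability and Last-Iterate Stationarity of Stochastic Momentum Methods under Local Moment Bounds". arXiv:2504.12601.

Kushner, H. J., and D. S. Clark. 1978. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. New York: Springer.

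Li, G. 1994. "Almost Sure Convergence of Stochastic Approximation Procedures". *Statistica Sinica* 4:361–372.

Lin, Y., Y. Wang, and E. Zhou. 2025. "Reusing Historical Trajectories in Natural Policy Gradient via Importance Sampling: Convergence and Convergence Rate". *Operations Research*. arXiv:2403.00675.

Liu, T., and E. Zhou. 2020. "Simulation Optimization by Reusing Past Replications: Don't Be Afraid of Dependence". In *Proceedings of the 2020 Winter Simulation Conference*.

Montenegro, A., F. Mansutti, M. Mussi, M. Papini, and A. M. Metelli. 2026. "Reusing Trajectories in Policy Gradients Enables Fast Convergence". In *International Conference on Machine Learning*. arXiv:2506.06178.

Montgomery-Smith, S. J. 1990. "The Distribution of Rademacher Sums". *Proceedings of the American Mathematical Society* 109:517–522.

Nguyen, H. H., Q. D. T. Nguyen, D. A. Nguyen, and S. T. Maguluri. 2026. "Almost Sure Convergence of Stochastic Approximation: An Interplay of Noise and Step Size". arXiv:2602.10580.

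Panconesi, A., and A. Srinivasan. 1997. "Randomized Distributed Edge Coloring via an Extension of the Chernoff–Hoeffding Bounds". *SIAM Journal on Computing* 26(2):350–368.

Wang, I.-J., E. K. P. Chong, and S. R. Kulkarni. 1996. "Equivalent Necessary and Sufficient Conditions on Noise Sequences for Stochastic Approximation Algorithms". *Advances in Applied Probability* 28(3):784–801.

Zheng, H., W. Xie, M. B. Feng, and K. Choy. 2026. "Variance Reduction Based Experience Replay for Policy Optimization". arXiv:2602.05379.
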